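# HOW SMALL A FINE-TUNING GAIN CAN A COUNTERFACTUAL AUDIT CERTIFY?

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual audit compares two frozen models on $N$ task anchors with $K$ sampled edits each. It must show that the fine-tuned model remains better under every nuisance shift of $\chi^2$ size $\rho$. Existing power and planning guarantees for this design use a mean–variance envelope, which can hide a real gain at every budget. We certify the robust gain itself, by reducing the effect of the shift exactly to one binomial count per anchor. At false-certification level $\delta$, the smallest uniformly certifiable gain has order

$$\min\Big\{1,\ \frac1{\sqrt n}+\frac{\rho}{K\min\{K,\log(e+n)\}}\Big\},\qquad n=\frac{N}{\log(1/\delta)},$$

with universal constants in both bounds. We then construct two pilot-based planners that, with high probability, return an adequately powered plan whenever a gain exists. One uses the minimax order of edits per anchor. For the other, the total anchor count, including the pilot, comes within a factor $1+\varepsilon$ of the best possible budget at every such law as $\delta\to0$.

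## 1 Introduction

Fine-tuning on counterfactual edits is meant to keep a language model from relying on incidental features of its input (Kaushik et al., 2020). An independent audit must decide whether the resulting advantage survives a change in those features. The auditor has two resources: independent task anchors, and sibling edits of each anchor.

Anonymous (2027), cited below as [A], formalize this problem. Their Theorem 1 gives sufficient budgets, and their Theorem 2 selects a budget from a pilot. They state three limitations. Their sampled-sibling certificates carry a population slack that more data cannot remove. Their pilot may return no plan. Their oracle comparison omits the pilot's cost and is not a comparison with an information bound.

We ask: *which gains can any audit certify, and can a planner reach that limit without knowing the gain?* The difficulty is that the worst shift depends on the whole conditional loss distribution of each anchor, of which we see only $K$ draws. We show that its effect is determined by one scalar latent variable with a monotone density, and that siblings give binomial observations of this variable.

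**Contributions.** There are three.

- **Certification without an envelope.** A finite-sample certificate targets the exact robust gain. Its error floor as $N\to\infty$ is $O(\rho/K^2)$. The floor in [A] can be of order $\min\{1,\rho\}$ for every $K$.
- **The minimax cost.** A lower bound for all audits matches the certificate, simultaneously in $N$, $K$, $\rho$ and $\delta$.
- **Feasible and efficient planning.** We keep the safety and reliability guarantees of [A, Theorem 2]. We add feasibility, and a total-cost bound with the optimal leading constant.

## 2 Related Work

**Paired audits and robust risk.** The sampling model and the pilot–plan–certify format are due to [A]. Their appendix also treats the exact target when the nuisance states can be enumerated. Balachandran (2026) bounds the label cost of paired certification without a shift class. Subbaswamy et al. (2021) estimate worst-case risk under conditional subpopulation shifts. The $\chi^2$ duality and its truncated optimizer are classical (Maccheroni et al., 2009; Duchi & Namkoong, 2019). Levy et al. (2020) bound the plug-in bias at penalty $\lambda$ by $O(1/(\lambda K))$.

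**Binomial mixtures.** Pooling units resolves a latent success probability at scale $(K\min\{K,\log N\})^{-1/2}$ (Tian et al., 2017; Vinayak et al., 2019; Lin et al., 2026). The closest result is Theorem 3.3 of Lin et al. For Bernoulli responses, a fixed interior kink and a margin condition of exponent one, it gives the same dependence on $(N,K)$ as ours. Its constants depend on the function and the margin condition.

Our responses have arbitrary bounded laws, and we assume no margin condition. After our reduction, the kink is unknown and can approach the boundary while its slope diverges. Uniform control of that regime gives the sharp dependence on $\rho$. We borrow optimization over a confidence set of mixing laws from Ignatiadis & Wager (2022), and adapt the moment-matching construction of Wu & Yang (2019). The analysis uses the operators of Goodman & Sharma (1991) and a recursion of Parvanov & Popov (1994).

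**Information bounds and betting.** The duality between divergence to a null and logarithmic growth is due, for bounded means, to Honda & Takemura (2010). Agrawal et al. (2021) extend it to tail risks, and Agrawal et al. (2025) study general power-one tests. Our anchor-efficient planner combines this duality with betting tests (Waudby-Smith & Ramdas, 2024). Here the payoff is latent, and the final budget must be committed in advance with a power guarantee.

## 3 An Exact Certification Interface

Let $C\sim\mu$ be an anchor, and let $Z$ be the fine-tuned loss minus the factual loss on a random edit of it. Labels are valid and deterministic, as in [A]. Anchors are IID, and siblings are IID from the conditional law $P_C$ of $Z$. We rescale so that $Z\in I=[-1/2,1/2]$. For losses in $[0,B]$, multiply all gains and widths below by $2B$. Given $\rho>0$, the target is

$$\Psi=\sup\{\mathbb E[rZ]:\ r\ge0,\ \mathbb E[r\mid C]=1,\ \mathbb E(r-1)^2\le\rho\}.$$

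Write $\Delta=\mathbb EZ$, $\Gamma=\Psi-\Delta$ and $V=\mathbb E\operatorname{Var}(Z\mid C)$. The envelope used in [A] is $\Delta+\sqrt{\rho V}\ge\Psi$.

An audit observes the losses, grouped by anchor, and may randomize. It is *safe* if it certifies with probability at most $\delta$ under every law with $\Psi\ge0$. Throughout, $\delta\le1/4$ and $L=\log(1/\delta)$. The symbols $\lesssim$ and $\asymp$ hide universal constants only. We treat one candidate. For $J$ candidates, divide each failure probability by $J$.

### 3.1 One latent variable

For a law $P$ on $I$ with distribution function $F_P$, and for $\lambda>0$, define

$$m_P(t)=\mathbb E_P(Z-t)_+,\qquad f_\lambda(s)=\min\{1,s/\lambda\},$$

$$\phi_\lambda(P)=\sup_{r\ge0,\ \mathbb E_Pr=1}\mathbb E_P\big[rZ-\tfrac\lambda2(r-1)^2\big].$$

The value $\phi_\lambda(P)$ lies in $I$ and is convex and nonincreasing in $\lambda$.

Put $k=K-1\ge1$ and call the siblings $Z_0,\dots,Z_k$. Independently draw $\xi_0$ uniform on $I$ and $\xi_1,\dots,\xi_k$ uniform on $[0,1]$. Set

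$$\Theta=\mathbf 1\{Z_0\le\xi_0\}\,m_{P_C}(\xi_0),\qquad X=\mathbf 1\{Z_0\le\xi_0\}\sum_{j=1}^k\mathbf 1\{Z_j>\xi_0+\xi_j\}.$$

The count $X$ is observable. For any $[0,1]$-valued variable $\Theta'$, let

$$\mathcal G(\Theta')=\inf_{\lambda>0}\{\lambda\rho/2+\mathbb Ef_\lambda(\Theta')\}.$$

**Proposition 1 (Exact reduction).** *For every $P$ and $\lambda>0$,*

$$\phi_\lambda(P)=\mathbb E_PZ+\int_IF_P(t)\,f_\lambda(m_P(t))\,dt.\tag{1}$$

*For every audit law,*

$$\Psi=\inf_{\lambda>0}\{\lambda\rho/2+\mathbb E\phi_\lambda(P_C)\}=\Delta+\mathcal G(\Theta).\tag{2}$$

*Moreover, $X\mid\Theta\sim\mathrm{Bin}(k,\Theta)$. Apart from an atom at zero, $\Theta$ has a nonincreasing density $w$ on $(0,1]$.*

Replacing $f_\lambda(s)$ by $s/\lambda$ recovers the envelope, because $\mathbb E\Theta=V/2$. The slack in [A] is therefore exactly the cost of dropping the truncation in $f_\lambda$.

### 3.2 A certificate from one count per anchor

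Let $\pi$ be the law of $X$, and $\widehat\pi$ its empirical law over $N\ge2$ anchors. Put

$$t=\log(6/\delta),\qquad \epsilon_1=\sqrt{t/(2N)},\qquad \epsilon_2=\frac4N\log\frac{24(2N+1)^2}{\delta}.$$

Let $\mathcal C$ contain the laws of all $\Theta'$ whose $\mathrm{Bin}(k,\Theta')$ mixture $\pi'$ satisfies

$$|\pi'[j,k]-\widehat\pi[j,k]|\le\epsilon_1,\qquad \big(\sqrt{\pi'[i,j]}-\sqrt{\widehat\pi[i,j]}\big)^2\le\epsilon_2\qquad(0\le i\le j\le k).\tag{3}$$

Let $M$ be an anchor's sibling average, with sample mean $\bar M$ and unbiased sample variance $s_M^2$. The audit certifies when

$$U=\bar M+\sqrt{2s_M^2t/N}+\frac{7t}{3(N-1)}+\sup_{\mathcal C}\mathcal G\tag{4}$$

is negative. An empty supremum is set to one. The last term maximizes a concave functional over a convex set, and it has no tuning parameter.

## 4 Determining Certification Cost

Write $\tau^2=\operatorname{Var}M=\operatorname{Var}\mathbb E[Z\mid C]+V/K$ and $L_N=\log(N/\delta)$.

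**Theorem 1 (Power without envelope slack).** *For every law and all $N,K\ge2$, we have $\Pr(U\ge\Psi)\ge1-\delta$. Also, with probability at least $1-\delta$,*

$$U-\Psi\ \lesssim\ \tau\sqrt{\frac LN}+\sqrt{\frac{\min\{L,\Gamma L_N\}}N}+\min_{1\le\ell\le K}\Big\{\frac\rho{K\ell}+\frac{e^{3\ell}L_N}N\Big\}.\tag{5}$$

Both $\tau$ and $\Gamma\le\sqrt{\rho V}$ are properties of the loss difference, so the benefit of pairing is retained. One may also run (4) and an endpoint of [A] at level $\delta/2$ each and report the smaller.

Fix a target power $p\in[1/2,1-\delta]$. Let $\gamma^*$ be the infimum of those $\gamma>0$ for which some safe $(N,K)$ audit has power $p$ at every law with $\Psi\le-\gamma$. The requirement is vacuous above $1/2$, so $\gamma^*\le1/2$.

**Theorem 2 (Minimax certifiable gain).** *For all $N\ge1$, $K\ge2$ and $\rho>0$, with $n=N/L$,*

$$\gamma^*\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac\rho{K\min\{K,\log(e+n)\}}\Big\}.\tag{6}$$

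*For $n\ge1$, certificate (4) attains this order. For every $K$, there is also a law with $-\Psi\gtrsim\min\{1,\rho/K^2\}$ whose observations have exactly the same distribution as those of a law with $\Psi=0$.*

**How many siblings are needed.** A small gain $\gamma$ requires order $L/\gamma^2$ anchors in the worst case, whatever the shift radius. At that budget, the necessary and sufficient order of siblings is

$$K(\gamma)=2+\sqrt{\frac\rho\gamma}+\frac{\rho}{\gamma\log(e/\gamma)}.$$

Raising $n$ to any fixed power of $1/\gamma$ changes this only by a constant factor. No number of anchors removes the square-root term.

## 5 From the Information Limit to a Pilot-Based Plan

The minimax rate describes the hardest law. To describe a given law, put $Y_\lambda=\lambda\rho/2+\phi_\lambda(P_C)$ and $y_\lambda=(1+\lambda\rho)/2$, and define

$$\mathcal I=\sup_{0<\lambda\le1/\rho,\ 0\le\theta\le1}\mathbb E\log(1-\theta Y_\lambda/y_\lambda)\in[0,\log2].$$

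Since $Y_\lambda\ge0$ for $\lambda\ge1/\rho$, (2) shows that $\mathcal I>0$ exactly when $\Psi<0$.

**Proposition 2 (An information bound at every law).** *Fix a law with $\Psi<0$, and fix $\varepsilon>0$. The probability of certifying within $(1-\varepsilon)L/\mathcal I$ anchors tends to zero as $\delta\to0$. This holds uniformly over safe audits, including adaptive audits with unlimited siblings.*

A planner runs a pilot in stages. On stopping, it returns a fixed number of anchors, a sibling count and a test, to be executed on fresh data. Let $T$ count all pilot and final anchors.

**Theorem 3 (Feasible planning at optimal total cost).** *Fix $\delta_{\rm plan}\le1/4$, $p\in[1/2,1)$ and $\varepsilon>0$. There are two planners, neither using any knowledge of the law, with the following properties.*

1. *Conditional on every pilot history, the final audit is safe.*
2. *On a pilot event of probability at least $1-\delta_{\rm plan}$, a plan is returned if and only if $\Psi<0$, and its conditional power is at least $p$.*
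3. *On that event, if $\Psi<0$, the first planner satisfies*
$$T\le\frac1{\mathcal I}\Big\{(1+\varepsilon)\log\frac1\delta+c_\varepsilon\log\frac1{\mathcal I\,\delta_{\rm plan}(1-p)}\Big\},\tag{7}$$
*where $c_\varepsilon$ depends only on $\varepsilon$.*
4. *On that event, if $\Psi=-\gamma<0$, the second planner uses $\lesssim K(\gamma)$ siblings per anchor, and*
$$T\lesssim\frac1{\gamma^2}\log\frac{\log(e/\gamma)}{\delta\,\delta_{\rm plan}(1-p)}.\tag{8}$$

**Comparison with the true oracle.** Let $N_{\rm power}$ be the fewest anchors with which any safe audit reaches power $p$, even one tuned to the true law. Hold the law, $p$ and $\delta_{\rm plan}$ fixed. On the pilot event, Proposition 2 and (7) give

$$\limsup_{\delta\to0}T/N_{\rm power}\le1+\varepsilon.$$

The limit in [A, Theorem 2] compares only the final block with a population version of the same sufficient condition. The obstruction in their Appendix E.6 concerns a different regime, a vanishing margin at fixed $\delta$.

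**Why the menu must grow.** By Theorem 2, a finite menu of designs cannot be feasible for all positive gains. Our pilots therefore have no preset length, and they typically do not stop when $\Psi\ge0$. An auditor can impose a cap and report infeasibility on reaching it. This preserves safety and the power of returned plans, and it preserves feasibility whenever the cap exceeds the stated cost.

## 6 An Analytic Comparison

Let $\rho\le1$, $q=\rho/4$ and $a=-3q/4$. With probability $q$, an anchor has $Z$ uniform on $\{a,a+1/2\}$. Otherwise $Z=a$. Then $\Delta=-q/2$ and $V=q/16$, so the envelope is zero. Moving every anchor to its largest loss costs divergence $q\le\rho$. Hence $\Psi=a+q/2=-\rho/16$.

Every endpoint in [A, Theorems 1–2] is an upper confidence bound for the envelope. On this law it certifies with probability at most $\delta$, for all $N$, $K$ and pilot sizes. In contrast, $\tau^2\le\rho/16$ and $\Gamma=\rho/16$. Theorem 1 with $\ell=1$ gives power $1-\delta$ from a universal number of siblings and $O(\rho^{-1}\log(1/(\rho\delta)))$ anchors.

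## 7 Discussion and Conclusion

Envelope slack can be removed. What every audit must pay in the worst case is the sibling term in (6). A staged pilot can adapt to an unknown gain, and at high confidence it need not change the leading anchor cost.

Several questions remain. The constants in (5)–(8), apart from the leading one in (7), are not optimized, and we make no claim about savings at small budgets. The first planner uses a number of siblings polynomial in $1+\rho$ and $1/\mathcal I$, which we do not claim is optimal. Theorem 2 concerns equal sibling counts and audits based on losses alone. Unequal counts, as in multilevel nested simulation (Nguyen, 2026), may reduce the total number of model evaluations.

# Appendix

Appendix A proves the reduction and the certificate's guarantees. Appendix B proves the minimax rate, and Appendix C treats planning.

## A The Count Certificate: Construction and Proofs

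### A.1 Proof of Proposition 1

Drop the subscript $P$. The function $m$ is convex, with $m'=F-1$ almost everywhere. It maps $\{m>0\}$ decreasingly and bijectively onto $(0,\infty)$. Let $t_\lambda$ solve $m(t_\lambda)=\lambda$.

For feasible $r$, the objective defining $\phi_\lambda$ equals $t_\lambda+\lambda/2+\mathbb E[r(Z-t_\lambda)-\lambda r^2/2]$. The pointwise maximizer $r=(Z-t_\lambda)_+/\lambda$ is feasible, so

$$\phi_\lambda=t_\lambda+\lambda/2+\mathbb E(Z-t_\lambda)_+^2/(2\lambda).$$

The integrand in (1) vanishes outside $I$. Its integral over $(-\infty,t_\lambda]$ is $\mathbb E(t_\lambda-Z)_+=t_\lambda-\mathbb EZ+\lambda$. The remaining integral is

$$\frac1\lambda\int_{t_\lambda}^\infty(1+m')m=\frac{\mathbb E(Z-t_\lambda)_+^2}{2\lambda}-\frac\lambda2.$$

Adding the two proves (1).

Regard $\Psi$ as a function of the radius. Using the bounded, measurable maximizer above at each anchor gives

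$$\sup_{\rho'\ge0}\{\Psi(\rho')-\lambda\rho'/2\}=\mathbb E\phi_\lambda(P_C).$$

The function $\Psi(\cdot)$ is bounded, concave and nondecreasing. It therefore has a supergradient $\lambda/2\ge0$ at $\rho>0$. This gives the first equality in (2), letting $\lambda\downarrow0$ if the supergradient is zero. The second equality follows from (1), since $I$ has length one.

Given $C$, $Z_0$ and $\xi_0$, the indicators $\mathbf 1\{Z_j>\xi_0+\xi_j\}$ are independent with mean $m_{P_C}(\xi_0)$. This proves the binomial claim.

Finally, substitute $s=m(t)$. Given $C$, the density of $\Theta$ at $s>0$ is $F(t_s)/(1-F(t_s))$. This is nonincreasing in $s$, and averaging over $C$ preserves monotonicity. ∎

### A.2 A nearly unbiased score

For a sequence $u=(u_0,\dots,u_k)$, write $\pi u=\sum_j\pi_ju_j$ and $\mathrm{TV}(u)=\sum_j|u_j-u_{j-1}|$. The score constructed next depends on the true law. It is used only in the analysis.

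**Lemma 1.** *For every audit law and $1\le\ell\le K$, there are $\bar\lambda>0$ and sequences $h,u$ such that, with $g=h+u$:*

- *(a) $\mathcal G(\Theta')\le\bar\lambda\rho/2+\pi'g$ for every $\Theta'$ with binomial mixture $\pi'$;*
- *(b) $\bar\lambda\rho/2+\pi g-\Gamma\lesssim\rho/(k\ell)$;*
- *(c) $0=h_0\le\dots\le h_k\le1$ and $\pi h\le\pi g$;*
- *(d) $u_0=0$, $\mathrm{TV}(u)\lesssim\ell e^\ell$ and $\pi|u|\lesssim e^\ell\rho/k$.*

*Proof.* Let $c_1\ge1$ be the universal constant in (A.4) below. Set $d=\max\{1,\lfloor\sqrt{k\ell/(2c_1)}\rfloor\}$, so that $d^2\gtrsim k\ell$. Extend $w$ by zero beyond one, and define

$$D(x)=x\rho/2+\mathbb Ef_x(\Theta),\qquad \chi(x)=\frac2{x^2}\int_0^xs\,w(s)\,ds.$$

Then $D'=(\rho-\chi)/2$ and $\inf D=\Gamma$. Let $\lambda$ minimize $D$ on $[d^{-2},\infty)$. The inequality $D(x+d^{-2})\le D(x)+\rho/(2d^2)$ and first-order optimality give

$$D(\lambda)\le\Gamma+\frac\rho{2d^2},\qquad \chi(\lambda)\le\rho,\qquad \chi(\lambda)=\rho\ \text{ unless }\lambda=d^{-2}.\tag{A.1}$$

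If $\lambda\ge1$, then $f_\lambda$ is linear on $[0,1]$. In that case take $\bar\lambda=\lambda$, $h_j=j/(k\lambda)$ and $u=0$.

Assume now that $\lambda<1$. Then $2\le d\le k$ and $c_1d^2\le k\ell/2$. Put

$$b=\frac{\sqrt\lambda}d\in[d^{-2},\lambda],\qquad \psi(s)=\Big(1+\frac{(s-\lambda)^2}{b^2}\Big)^{-2},\qquad \Omega(s)=\frac{s\,\psi(s)}{b\lambda}.$$

Using $s\le\lambda+|s-\lambda|$ and $b\le\lambda$, integration over $[0,1]$ gives

$$\int\Omega\lesssim1,\qquad\int|s-\lambda|\,\Omega\lesssim b,\qquad\int\frac{(s-\lambda)^2}s\,\Omega\lesssim d^{-2}.\tag{A.2}$$

**Step 1: Randomizing the dual parameter.** The Fejér kernel $H(y)=\{\sin(d\arcsin y)/(dy)\}^2$ is an even polynomial of degree $2d-2$. On $[-1,1]$ it satisfies $0\le H\le\min\{1,(dy)^{-2}\}$, and $H\ge4/\pi^2$ when $|y|\le1/d$. Define

$$J(s)=H\Big(\frac{\sqrt s-\sqrt\lambda}2\Big)+H\Big(\frac{\sqrt s+\sqrt\lambda}2\Big).$$

This is even in $\sqrt s$, so it is a polynomial of degree $d-1$ in $s$.

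With $z=d|\sqrt s-\sqrt\lambda|$, we have $J\lesssim(1+z)^{-2}$ and $|s-\lambda|/b\le z(2+z)$. Hence $J^4\lesssim\psi$. Also $sJ^4\gtrsim\lambda$ on $[\lambda-b/2,\lambda]$. The probability density $\kappa\propto sJ^4$ on $[0,1]$ therefore satisfies $\kappa\lesssim\Omega$. Set

$$\bar\lambda=\int_0^1x\kappa(x)\,dx,\qquad \varphi(s)=\int_0^1f_x(s)\kappa(x)\,dx.$$

Then $\varphi$ is a concave, nondecreasing polynomial on $[0,1]$ of degree at most $4d$. It has $\varphi(0)=0$, $\varphi(1)=1$ and $s\varphi''(s)=-\kappa(s)$. An infimum is at most an average, so $\mathcal G(\Theta')\le\bar\lambda\rho/2+\mathbb E\varphi(\Theta')$ for every $\Theta'$.

The function $x\,\mathbb Ef_x(\Theta)=\mathbb E\min\{x,\Theta\}$ is concave. Its tangent at $\lambda$ yields

$$D(x)\le D(\lambda)+\frac{\rho-\chi(\lambda)}2(x-\lambda)+\frac{\chi(\lambda)}2\,\frac{(x-\lambda)^2}x.$$

The middle term vanishes unless $\lambda=d^{-2}$, in which case $b=d^{-2}$. Integrating against $\kappa$ and using (A.1)–(A.2) gives

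$$\bar\lambda\rho/2+\mathbb E\varphi(\Theta)-\Gamma\lesssim\rho/d^2.\tag{A.3}$$

Thus (a) and (b) hold for any $g$ satisfying $\mathbb Eg_{\mathrm{Bin}(k,s)}=\varphi(s)$ for all $s$.

**Step 2: A weighted polynomial inequality.** Let $\mathcal P$ be the polynomials of degree at most $4d$ that vanish at zero. Give it the norm $\|P\|=\sup_{(0,1]}|P|/\Omega$. The operator $\mathcal AP=s(1-s)P''$ preserves $\mathcal P$. We claim that, for any $d\ge1$ and $d^{-2}\le\lambda\le1$,

$$\|\mathcal AP\|\le c_1d^2\|P\|,\qquad \int_0^1|P'|\lesssim d^2\|P\|.\tag{A.4}$$

Take $\|P\|=1$. Then $R=P/\Omega$ is a polynomial of degree at most $4d+3$, bounded by one on $[0,1]$. The classical Markov and Bernstein inequalities give

$$|R'|\lesssim d^2,\qquad\sqrt{s(1-s)}\,|R'|\lesssim d,\qquad s(1-s)|R''|\lesssim d^2.$$

Let $y=b+|s-\lambda|$. Then $y\ge d^{-2}$ and $s\le\lambda+y\le2d^2y^2$. Moreover, $|\psi^{(i)}|\lesssim\psi/y^i$ for $i=1,2$. Consequently

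$$\frac{s|\Omega'|}\Omega\lesssim1+d\sqrt s,\qquad\frac{s|\Omega''|}\Omega\lesssim d^2,\qquad\int_0^1|\Omega'|\lesssim\int_0^1\Big(\frac\psi{b\lambda}+d^2\Omega\Big)\lesssim d^2.$$

The product rule for $P=\Omega R$ now proves (A.4).

**Step 3: Inverting the binomial noise.** Define

$$(S_if)_j=\mathbb Ef(\mathrm{Beta}(j,i-j)),\qquad \mathcal U_if(s)=\mathbb E(S_if)_{\mathrm{Bin}(i,s)}.$$

For $j=0$ and $j=i$, the beta laws are the point masses at $0$ and $1$. These operators obey

$$\mathcal U_i=\Big(\mathrm{Id}+\frac{\mathcal A}{i(i+1)}\Big)\mathcal U_{i+1}.\tag{A.5}$$

To check this, put $a_j=(S_{i+1}f)_j$, so that $(S_if)_j=\{ja_{j+1}+(i-j)a_j\}/i$. In the Bernstein basis of degree $i+1$, both sides of (A.5) applied to $f$ have coefficients

$$a_j+\frac{j(i+1-j)}{i(i+1)}(a_{j+1}-2a_j+a_{j-1}).$$

The beta moment formula shows that $\mathcal U_i$ preserves $\mathcal P$ and tends to the identity there as $i\to\infty$. Put $\alpha=c_1d^2\le k(k+1)/2$. By (A.4), (A.5) and Neumann series, $\mathcal U_k$ is invertible on $\mathcal P$, with

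$$\mathcal U_k^{-1}=\prod_{i\ge k}\Big(\mathrm{Id}+\frac{\mathcal A}{i(i+1)}\Big)^{-1}=\mathrm{Id}+\sum_{j\ge1}\beta_j(-\mathcal A)^j,\qquad\beta_j\ge0.$$

Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$, we have $1+\sum_j\beta_j\alpha^j\le e^{2\alpha/k}$, where $2\alpha/k\le\ell$.

Let $Q=\mathcal U_k^{-1}\varphi-\varphi$. Because $\mathcal A\varphi=-(1-s)\kappa$ has norm $\lesssim1$,

$$\|Q\|\le\frac{e^{2\alpha/k}-1}\alpha\,\|\mathcal A\varphi\|\lesssim\frac{e^\ell}k.\tag{A.6}$$

Take $h=S_k\varphi$ and $u=S_kQ$. Then $\mathbb Eg_{\mathrm{Bin}(k,s)}=\varphi(s)$, which proves (a) and (b).

The beta variables can be coupled to increase with $j$. Hence $h$ is nondecreasing and $\mathrm{TV}(u)\le\int_0^1|Q'|\lesssim\ell e^\ell$. Clearly $h_0=u_0=0$ and $h_k=1$. Jensen's inequality gives $\mathcal U_k\varphi\le\varphi$, which completes (c).

**Step 4: The correction is small on average.** We have $\pi|u|\le\|Q\|\int_0^1(\mathcal U_k\Omega)\,w$. By (A.1) and (A.6), it remains to prove

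$$\int_0^1(\mathcal U_k\Omega)\,w\lesssim\chi(\lambda).\tag{A.7}$$

Both sides are linear in $w$. A nonincreasing $w$ is almost everywhere a positive mixture of indicators. We may therefore take $w=\mathbf 1_{(0,a)}$ with $a\le1$, for which $\chi(\lambda)=\min\{1,a/\lambda\}^2$.

The left side of (A.7) is $\mathbb E\Omega(\widetilde\Theta)$, where $\widetilde\Theta\mid X\sim\mathrm{Beta}(X,k-X)$. For $j\ge1$,

$$\pi_j=\frac{\Pr\{\mathrm{Bin}(k+1,a)>j\}}{k+1},$$

which is nonincreasing in $j$. On $(0,1)$, the density of $\widetilde\Theta$ is $\widetilde w(s)=(k-1)\,\mathbb E\pi_{1+\mathrm{Bin}(k-2,s)}$. It is thus nonincreasing and at most one. Since $\int s\widetilde w\le\mathbb E\Theta=a^2/2$, we obtain $\widetilde w(s)\le\min\{1,a/s\}^2$. There are three contributions to $\mathbb E\Omega(\widetilde\Theta)$.

- On $[0,\lambda/2)$, we have $\Omega(s)\le16s/\lambda^2$. This part contributes $\lesssim\min\{\lambda,a\}^2/\lambda^2=\chi(\lambda)$.
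- On $[\lambda/2,1)$, we have $\widetilde w\le4\chi(\lambda)$, and (A.2) applies.
- The atom at one has mass at most $a^2/k$. Considering $\lambda<1/2$ and $\lambda\ge1/2$ separately gives $\Omega(1)\lesssim d\le k$. The atom contributes $\lesssim a^2\le\chi(\lambda)$.

This proves (A.7) and the lemma. ∎

### A.3 Proof of Theorem 1

We use three published inequalities for $N$ IID observations.

1. For a variable of range one and standard deviation $\tau$, the mean exceeds $\bar M+\sqrt{2s_M^2t/N}+7t/(3(N-1))$ with probability at most $2e^{-t}$. Also, $s_M>\tau+\sqrt{2t/(N-1)}$ with probability at most $e^{-t}$ (Maurer & Pontil, 2009, Theorems 4 and 10).
2. The empirical distribution function has uniform error above $x$ with probability at most $2e^{-2Nx^2}$ (Massart, 1990).
3. Suppose a class of sets has at most $S$ traces on any $2N$ points. Each of $\sup(\pi-\widehat\pi)/\sqrt\pi$ and $\sup(\widehat\pi-\pi)/\sqrt{\widehat\pi}$ exceeds $2\sqrt{\log(4S/\beta)/N}$ with probability at most $\beta$ (Boucheron et al., 2005, Theorem 5.1). For intervals, $S\le(2N+1)^2$.

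**Safety.** By the second and third inequalities, the true $\pi$ satisfies (3) with probability at least $1-2\delta/3$. In that case $\sup_{\mathcal C}\mathcal G\ge\Gamma$. The first inequality covers $\Delta$ with failure probability $\delta/3$. Now apply (2).

**Width.** Bernstein's inequality and the bound on $s_M$ show that, except with probability $\delta/3$, the first three terms of (4) exceed $\Delta$ by $\lesssim\tau\sqrt{L/N}+L/N$.

Suppose also that $\pi$ satisfies (3), and take any $\Theta'$ from $\mathcal C$. For every interval $A$ and $0<\theta\le1$,

$$|\pi'(A)-\pi(A)|\le4\sqrt{\epsilon_2\pi(A)}+4\epsilon_2\le\theta\pi(A)+8\epsilon_2/\theta.$$

Let $v$ be a sequence with $v_0=0$. For $y>0$, decompose $\{v>y\}$ and $\{v<-y\}$ into maximal intervals. Each interval begins with a crossing of its level, so their total number integrates over $y$ to at most $\mathrm{TV}(v)$. Hence

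$$|\pi'v-\pi v|\le\theta\,\pi|v|+8\epsilon_2\mathrm{TV}(v)/\theta.\tag{A.8}$$

Apply (A.8) to $u$ from Lemma 1, with $\theta=1/(\ell e^\ell)$. This gives

$$|\pi'u-\pi u|\lesssim\rho/(k\ell)+e^{3\ell}\epsilon_2.$$

For $h$, optimize $\theta$ and use parts (b) and (c) of the lemma:

$$|\pi'h-\pi h|\lesssim\sqrt{\epsilon_2\,\pi h}+\epsilon_2\lesssim\sqrt{\epsilon_2\Gamma}+\rho/(k\ell)+\epsilon_2.$$

Monotonicity of $h$ and the first constraint in (3) also give $|\pi'h-\pi h|\le2\epsilon_1$. Finally, parts (a) and (b) give

$$\mathcal G(\Theta')-\Gamma\lesssim\rho/(k\ell)+|\pi'h-\pi h|+|\pi'u-\pi u|.$$

Since $k\ge K/2$ and $\epsilon_2\lesssim L_N/N$, this proves (5). ∎

## B Proof of Theorem 2

Write $\ell_*=\min\{K,\log(e+n)\}$.

**Upper bound.** If $n<1$, use $\gamma^*\le1/2$. Otherwise $N\ge2$ and $L_N/N\le(2+\log n)/n$. Take $\ell=\max\{1,\ell_*/12\}$ in (5). Then $e^{3\ell}\lesssim n^{1/4}$, so the width is $\lesssim n^{-1/2}+\rho/(K\ell_*)$.

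**Reduction to two laws.** Let $\mathsf P_0$ and $\mathsf P_1$ be the one-anchor observation laws under a null and an alternative. If a safe audit has power at least $1/2$, data processing gives

$$N\,\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\ge\tfrac12\log\frac1{4\delta(1-\delta)}\ge L/10.$$

It suffices to construct pairs with divergence below $1/(10n)$. Each pair below can be realized by individual losses $1/4\pm Z/2$, so observing the two losses separately does not help.

**The anchor term.** Let $Z=\pm1/2$ be constant within each anchor. Give the positive value probability $1/2$ under the null and $1/2-\gamma$ under the alternative. The targets are $0$ and $-\gamma$, and the divergence is at most $4\gamma^2$. Take $\gamma=\min\{1/2,1/(7\sqrt n)\}$.

**The sibling term.** For an integer $d\ge2$ and $0<h\le1$, define

$$x_j=\frac h2\Big(\frac1{d^2}+\sin^2\frac{j\pi}{2d}\Big),\qquad \sigma=\sum_{j=0}^d(-1)^ja_j\frac{x_0}{x_j}\,\delta_{x_j},$$

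where $a_0=a_d=1/2$ and all other $a_j$ equal one.

The $x_j$ are an affine image of the nodes $\cos(j\pi/d)$. Discrete cosine orthogonality gives $\sum_j(-1)^ja_jP(x_j)=0$ whenever $\deg P<d$. Therefore

$$\int x^i\,d\sigma=0\qquad(1\le i\le d).\tag{B.1}$$

The ratios $x_0/x_j$ decrease, with $x_0/x_j\le1/(1+j^2)$ and $x_0/x_1\le1/3$. So $\sigma$ has total signed mass at least $1/6$. Its positive and negative parts $\sigma_\pm$ each have mass at most $1/2+\sum_{i\ge1}(2i)^{-2}<1$.

Let $q=\min\{1,\rho x_0\}$. Each anchor has a latent parameter $x$. On $x>0$, its law is $q(\sigma_++\sigma_-)/2$ under the null and $q\sigma_-$ under the alternative. The remaining mass is at zero. The corresponding probabilities $q_0,q_1$ of $\{x>0\}$ satisfy $q_0-q_1\ge q/12$. Given $x$, set

$$Z=(\zeta-q_0)/2,\qquad\zeta\sim\mathrm{Bernoulli}(x).$$

Consider the shift $r=\zeta/x$ for $x>0$, with $r=1$ for $x=0$. Its divergence is at most $q/x_0\le\rho$. It moves every anchor to its largest loss, so it is optimal. The two targets are thus $0$ and $(q_1-q_0)/2\le-q/24$.

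First choose $(d,h)=(K,1)$. Every sibling pattern has a probability that is a polynomial of degree $K$ in $x$. By (B.1), $\mathsf P_0=\mathsf P_1$, while $q=\min\{1,\rho/(2K^2)\}$. This proves the theorem's last assertion. It also proves the required lower bound when $\lceil\log(e+n)\rceil+3>K$, because then $\ell_*\ge K/5$.

Otherwise choose $d=\lceil\log(e+n)\rceil+3\le5\ell_*$ and $h=d/(16K)$. Expand all pattern probabilities in powers of $x$. The absolute coefficients of $x^i$ sum to $\binom Ki2^i$. By (B.1),

$$\|\mathsf P_0-\mathsf P_1\|_1\le\sum_{i>d}\binom Ki(2h)^i\le\sum_{i>d}(e/8)^i\le e^{-d}<\frac1{10n}.$$

Since $\mathsf P_1\le2\mathsf P_0$, we have $\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\le\chi^2(\mathsf P_1\|\mathsf P_0)\le\|\mathsf P_0-\mathsf P_1\|_1$. Here $x_0=1/(32Kd)$, so $q\gtrsim\min\{1,\rho/(K\ell_*)\}$. The larger of the anchor and sibling bounds gives (6). ∎

## C Pilot-Based Planning: Construction and Proofs

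### C.1 A nearby null law

Adjoin an anchor $c_\dagger$ of $\mu$-measure zero at which $Z\equiv1/2$. There $Y_\lambda=y_\lambda$.

**Lemma 2.** *For every $\mathcal I'>\mathcal I$, there is an anchor marginal $\mu'$ with $\mathrm{KL}(\mu\|\mu')\le\mathcal I'$ under which the same conditional laws give $\Psi\ge0$.*

*Proof.* We first treat one $\lambda\le1/\rho$, following Honda & Takemura (2010). Put $\widetilde Y=Y_\lambda/y_\lambda\in[-1,1]$. If $\mathbb E\widetilde Y\ge0$, keep $\mu$. Otherwise let $\theta\in(0,1]$ maximize $\mathbb E\log(1-\theta\widetilde Y)$.

The left derivative at $\theta$ is nonnegative, and it vanishes if $\theta<1$. Thus $d\mu/(1-\theta\widetilde Y)$ has mass

$$v=1+\theta\,\mathbb E\frac{\widetilde Y}{1-\theta\widetilde Y}\le1,$$

with equality if $\theta<1$. Put the remaining mass at $c_\dagger$. The new mean of $\widetilde Y$ is $(v-1)/\theta+1-v=0$. The divergence is $\mathbb E\log(1-\theta\widetilde Y)\le\mathcal I$.

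Choose $a\in(0,1)$ with $\mathcal I-\log(1-a)\le\mathcal I'$, and mix in weight $a$ at $c_\dagger$. For each $\lambda$, the convex set $\mathcal Q=\{\mu':\mathrm{KL}(\mu\|\mu')\le\mathcal I'\}$ therefore contains a marginal with $\mathbb E_{\mu'}Y_\lambda\ge a/2$.

This expectation is affine in $\mu'$. It is convex and continuous in $\lambda$ on the compact interval $[a/(2\rho),1/\rho]$. Under these conditions, Fan's (1953) minimax theorem exchanges $\min_\lambda$ and $\sup_{\mathcal Q}$. So a single $\mu'\in\mathcal Q$ has $\mathbb E_{\mu'}Y_\lambda\ge a/4$ throughout the interval.

Below the interval, $Y_\lambda\ge Y_{a/(2\rho)}-a/4$. Above it, $Y_\lambda\ge0$. Now apply (2). ∎

### C.2 Proof of Proposition 2

We may assume $\varepsilon<1$. Choose $\mathcal I'>\mathcal I$ with $(1-\varepsilon)\mathcal I'/\mathcal I<1-\varepsilon/2$, and take $\mu'$ from Lemma 2. Let $N=\lfloor(1-\varepsilon)L/\mathcal I\rfloor$.

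Given the anchors, the siblings and the auditor's randomization have the same law under $\mu$ and $\mu'$. A change of measure bounds the probability of certifying within $N$ anchors by

$$\Pr\Big\{\sum_{i\le N}\log\frac{d\mu}{d\mu'}(C_i)>(1-\varepsilon/2)L\Big\}+e^{(1-\varepsilon/2)L}\delta.$$

The first term tends to zero by the law of large numbers. The second equals $\delta^{\varepsilon/2}$. ∎

### C.3 Proof of Theorem 3: the first planner

Choose $0<\eta\le1/20$ with $(1-9\eta)(1-5\eta)\ge1/(1+\varepsilon)$. Below, $A$ is a sufficiently large constant depending only on $\eta$.

**Concentration of valid factors.** Call a function $G$ of one anchor's siblings *valid* if it takes values in $[\eta,2]$ and has mean at most one under every law with $\Psi\ge0$. Write $g(G)=\mathbb E\log G$. Lemma 2 and the variational inequality $\mathbb E\log G\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}G$ give $g(G)\le\mathcal I$.

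The factor $(1+G)/2$ is also valid. On $(0,2]$, strong concavity gives $\log\frac{1+x}2\ge\frac12\log x+(x-1)^2/32$. Hence

$$\operatorname{Var}\log G\le\eta^{-2}\,\mathbb E(G-1)^2\le16\eta^{-2}\big(2\mathcal I-g(G)\big).$$

Consider the average of $\log G$ over $m$ anchors. By Bernstein's inequality and the AM–GM inequality, each one-sided deviation from $g(G)$ exceeds

$$\eta\big(2\mathcal I-g(G)\big)+At/m\tag{C.1}$$

with probability at most $e^{-t}$.

**The menus.** At stage $n=2,4,8,\dots$, use $K_n=\lceil n^2(1+\rho n)^2\rceil$ siblings per anchor, with empirical law $\widehat P$. Put $\widehat Y_\lambda=\lambda\rho/2+\phi_\lambda(\widehat P)$. The menu consists of the factors

$$G=1-(1-\eta)\theta\,\frac{\widehat Y_\lambda+1/n}{y_\lambda+1/n},\qquad \lambda\rho\in\{1/n,\dots,1\},\quad\theta\in\{0,1/n,\dots,1\}.$$

By (1), $|\widehat Y_\lambda-Y_\lambda|\le(2+1/\lambda)\int_I|F_{\widehat P}-F_{P_C}|$. The integral has mean at most $1/(2\sqrt{K_n})$. Thus $\mathbb E|\widehat Y_\lambda-Y_\lambda|\le1/n$ under every law, and (2) shows that every entry is valid.

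Take any $(\lambda,\theta)$ in the definition of $\mathcal I$, and round both up to a menu point $(\lambda',\theta')$. Then $Y_{\lambda'}\le Y_\lambda+1/(2n)$. Compare the resulting entry $G$ with $G_0=1-(1-\eta)\theta Y_\lambda/y_\lambda$. All denominators are at least $1/2$, so $\mathbb E(G_0-G)_+\lesssim1/n$.

Both factors are at least $\eta$, and concavity gives $\log G_0\ge(1-\eta)\log(1-\theta Y_\lambda/y_\lambda)$. The menu also contains $G=1$. Therefore

$$\max_{\rm menu}g\ge\max\{0,\ (1-\eta)\mathcal I-A/n\}.\tag{C.2}$$

**The procedure.** At stage $n$, draw $n\lceil\log(4n^3/\delta_{\rm plan})\rceil$ fresh anchors. Let $\widehat G$ maximize the empirical mean of $\log G$, and call the maximum $\widehat g$. Stop at the first stage with $\widehat g\ge A/(\eta n)$. Return $K_n$, $\widehat G$ and

$$\widehat N=\Big\lceil\frac{L+A\log(1/(1-p))}{(1-9\eta)\widehat g}\Big\rceil.$$

The final audit certifies if the product of $\widehat G$ over $\widehat N$ fresh anchors is at least $1/\delta$. Markov's inequality proves conditional safety.

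**Feasibility, power and cost.** Each menu has at most $2n^2$ entries. By (C.1) and a union bound, all deviations at all stages are at most $\eta(2\mathcal I-g(G))+A/n$, except with probability $\sum_n\delta_{\rm plan}/n=\delta_{\rm plan}$. On this event, (C.2) gives

$$(1-3\eta)\mathcal I-2A/n\ \le\ \widehat g\ \le\ (1-\eta)g(\widehat G)+2\eta\mathcal I+A/n.\tag{C.3}$$

At a stopping stage, $A/n\le\eta\widehat g$. The left inequality then gives $\widehat g\ge(1-5\eta)\mathcal I\ge\mathcal I/2$. The right inequality gives $g(\widehat G)\ge(1-5\eta)\widehat g>0$. Stopping therefore implies $\mathcal I>0$, that is, $\Psi<0$. Conversely, if $\mathcal I>0$, then (C.3) forces a stop once $n\ge4A/(\eta\mathcal I)$.

Apply (C.1) to the final block. With conditional probability at least $p$, the logarithm of the product is at least

$$\widehat N\big(g(\widehat G)-2\eta\mathcal I\big)-A\log\frac1{1-p}\ \ge\ \widehat N(1-9\eta)\widehat g-A\log\frac1{1-p}\ \ge\ L.$$

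This proves the power claim. Summing the geometric stages bounds the pilot cost by a constant depending on $\eta$, times $\mathcal I^{-1}\log(1/(\mathcal I\delta_{\rm plan}))$. Substituting $\widehat g\ge(1-5\eta)\mathcal I$ into $\widehat N$ proves (7). ∎

### C.4 Proof of Theorem 3: the second planner

For $s=1,2,\dots$, Theorem 2 supplies a level-$1/8$ audit with $N_s\asymp4^s$ anchors and $K_s\asymp K(2^{-s})$ siblings. Its certification probability $q_s$ is at most $1/8$ if $\Psi\ge0$, and at least $7/8$ if $\Psi\le-2^{-s}$.

At stage $s$, run $\lceil32\log(4s^2/\delta_{\rm plan})\rceil$ independent copies of this audit. Stop if at least three quarters of them certify. The final audit runs $\lceil8\log(1/(\delta(1-p)))\rceil$ fresh copies of the selected audit. It certifies if at least three eighths of them do. Hoeffding's inequality gives conditional safety for every selected $s$.

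By the same inequality, with probability at least $1-\delta_{\rm plan}$, every pilot frequency is within $1/8$ of its $q_s$. On this event, a stopping stage has $q_s\ge5/8$. This implies $\Psi<0$, and Hoeffding's inequality gives final power at least $p$.

If $\Psi=-\gamma<0$, then on the same event the pilot stops by stage $\lceil\log_2(1/\gamma)\rceil$. Every stage up to that one has $K_s\lesssim K(\gamma)$. Summing their anchor counts and adding the final block proves (8). ∎
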